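# The Feedback Law of a Wide, Weakly Driven Echo State Inverse Model: Exact Form, Instability and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Echo State Network (ESN) inverse model is trained on delayed copies of the plant output and is then operated with the newest copy replaced by the reference. This paper determines the feedback law that results. For single-input single-output plants and dense, contractive Gaussian tanh reservoirs, in the limit of large width and small input scaling, the linearized law is an explicit distortion of the learned inverse. The distortion persists as the training error vanishes. Next, consider a linear minimum-phase loop with a matched disturbance, white excitation and relative degree equal to the ESN delay, whose robust control signal is withheld from the ESN or recorded with noise. With long records and weak regularization, we prove in the same limit that every fixed choice of hyper-parameters is destabilizing for some autoregressive disturbances. Finally, we operate the same network differently, without retraining. For relative degree one and pure-delay plants, when the excitation dominates the disturbance, this restores local stability and approaches minimum variance.

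## I. INTRODUCTION

A simple way to obtain a controller from data is to regress the applied input on the present and future outputs, and then to substitute the reference for the future output. ESN versions of this idea were developed for online learning in [2], for chaotic systems in [3] and for manipulators in [4]. Banderchuk, Coutinho and Camponogara [1] place such a network around a robust controller. Their design is input-to-state stable (ISS) with respect to any bounded ESN action, and the network is expected to attenuate the disturbance because it has learned the inverse.

This expectation overlooks the memory of the reservoir. During training, a past output reaches the readout by two routes: through its own delayed input, and through the reservoir's memory of the future-output input. The routes carry the same number, so the training error cannot say how the gain should be shared between them. During operation, the second route carries old references instead of old measurements. The feedback gain therefore depends on a split that no training or validation error measures. We ask what this split is and what it does to the loop.

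The closest earlier observation is due to Canaday, Pomerance and Gauthier [3]. They found numerically that a larger reservoir lowers the inversion error but not the control error, and they attributed the remaining control error to inexact inversion. Kernel limits of wide reservoirs were studied in [5], [6], and the geometric weighting of lags by random recurrent networks in [7]. The lag covariance (8) below is due, for leaky linear reservoirs without bias, to Malacarne, Ceni and Gallicchio [8]. It defines a weighted composition operator of the type classified in [9]. Redundant regressors are also known to mislead imitation learning [10]. To our knowledge, none of these works identifies the controller produced by the substitution.

We obtain three results for wide reservoirs with small input scaling.

1. The split is given by an explicit operator that depends only on the hyper-parameters (Theorem 1). This holds for any bounded record, so the plant may be nonlinear.
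2. For the linear minimum-phase loops of assumption A3, sufficiently colored disturbances make the trained controller destabilizing, however small the training error is (Theorem 2).
3. Applying the reference to a temporary copy of the reservoir removes the distortion. For a subclass of these loops, including all those of relative degree one, it approaches minimum-variance control when the excitation dominates the disturbance (Theorem 3). Such look-ahead copies are familiar from predictive control with forward models [11].

Section II formulates the problem and Section III prepares the tools. Section IV contains the main results, Section V gives an example, and Section VI concludes.

**Notation:** $q$ is both the backward shift, $(qv)[k]=v[k-1]$, and a complex variable. $\mathbb D$ is the open unit disc. $\mathcal A$ is the algebra of real series $G=\sum_{j\ge0}[G]_jq^j$ with $\|G\|_1=\sum_j|[G]_j|<\infty$, and $\|G\|_2$ is the $\ell^2$ norm of the coefficients. We write $[G]_{<\delta}=\sum_{j<\delta}[G]_jq^j$ and $[G]_{\ge\delta}=G-[G]_{<\delta}$. Unmarked norms are Euclidean or spectral. Constants $C$ do not depend on $N,T,\epsilon,\lambda$. The symbol $o_P(1)$ denotes a term tending to zero in probability for fixed $\lambda$.

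## II. PROBLEM STATEMENT

As in [1], the scalar plant input is $u_1+u_2$, where $u_1$ is the robust control and $u_2$ is the ESN correction. The output $y$ is scalar. For integers $m,\delta\ge1$, the ESN input $\upsilon[k]$ has the channels

$$
y[k-i\delta]\ \ (0\le i\le m),\qquad u_1[k-i\delta],\ \ u_2[k-(i+1)\delta]\ \ (1\le i\le m). \tag{1}
$$

The channels are indexed by $c$, with $c=i$ for $y[k-i\delta]$. The network has $N$ neurons and input scaling $\epsilon>0$:

$$
\begin{aligned}
\xi[k]&=(1-\gamma)\xi[k-1]+\gamma\tanh\Big(W\xi[k-1]+\epsilon\sum_cb_c\upsilon_c[k]+\rho_bb_*\Big),\\
\sigma[k]&=w^T(\xi[k]-\xi^*).
\end{aligned}\tag{2}
$$

Here $\xi^*$ is the rest state. Subtracting it keeps the plant origin an equilibrium, and $\xi^*=0$ when $\rho_b=0$. The readout $w$ minimizes

$$
\frac1T\sum_{k=1}^T\big(u_2[k-\delta]-\sigma[k]\big)^2+\lambda\epsilon^2N\|w\|^2,\qquad\lambda>0. \tag{3}
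$$

The first term is the *training error*. In *direct operation*, which is the scheme of [1], the network receives at time $k$ the vector $\upsilon[k+\delta]$ with $y[k+\delta]$ replaced by the reference $r[k+\delta]=0$. Its output $\bar u_2[k]$ passes through a smooth saturation with unit slope at zero to give $u_2[k]$.

Assumption A1 holds throughout, while A2 and A3 are used only where stated.

**A1)** $\gamma,\rho_R\in(0,1)$, $\rho_b\ge0$ and $W=\rho_R\bar W/\|\bar W\|$, which is the normalization written in [1]. The entries of $\bar W$, $b_*$ and the $b_c$ are independent standard Gaussians, independent of the training record. The record is bounded by a fixed constant and extends to the infinite past, so the initial state is washed out.

**A2)** The record is stationary, ergodic and centered, and its spectral density lies between two positive multiples of the identity. The best linear estimate of $u_2[k-\delta]$ from the history of (1) is
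$$\big(Gy+q^\delta H_1u_1+q^{2\delta}H_2u_2\big)[k],$$
where $G,H_1,H_2$ are holomorphic near $\overline{\mathbb D}$. Its mean square error is denoted by $J_*$. If the $u_1$ channels are absent, $u_1$ and $H_1$ are omitted.

**A3)** The robust loop is $x_+=A_Kx+B(u_2+d)$, $u_1=Kx$, $y=C_yx$, with $A_K$ Schur. Moreover:

- $y=q^\delta P(q)(u_2+d)$, where $P$ has no zero in $\overline{\mathbb D}$.
- $Sd=e$, where $S$ is a real polynomial with $S(0)=1$ and no zero in $\overline{\mathbb D}$.
- In training, $u_2$ and $e$ are independent, bounded, centered i.i.d. sequences, with $\mu:=\operatorname{var}e/\operatorname{var}u_2\in(0,1]$.
- The $u_1$ channels are absent (for instance because $K=0$), or $u_1$ is recorded with additive independent, bounded, centered i.i.d. noise of any positive variance.

The linearization of the trained network at rest is $\sigma=\sum_cF_c(q)\upsilon_c$. On inputs of the form (1) it reads

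$$
\sigma=\hat Gy+q^\delta\hat H_1u_1+q^{2\delta}\hat H_2u_2,\qquad\hat G=\sum_{i=0}^mq^{i\delta}F_i, \tag{4}
$$

where $\hat H_1,\hat H_2$ collect the other channels in the same way. Direct operation silences channel $0$ and gives

$$
q^\delta\bar u_2=(\hat G-F_0)\,y+q^\delta\hat H_1u_1+q^{2\delta}\hat H_2u_2. \tag{5}
$$

Predictions on recorded data depend on $\hat G$, whereas the controller also depends on $F_0$. Replacing only the *future* outputs in (4) by the reference would give (5) with $[\hat G]_{<\delta}$ in place of $F_0$. We call this the *intended law*. Two problems arise.

- **Analysis problem:** determine $F_0$ and its effect on stability.
- **Design problem:** implement the intended law with the same trained network.

**Definition 1.** A property holds *in the well-trained limit* if there is $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0)$, its probability tends to one as $N\to\infty$, $T\to\infty$ and $\epsilon\to0$, at arbitrary relative rates.

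## III. INSTRUMENTAL RESULTS

### A. Wide Reservoirs

Let $Z$ be a standard Gaussian. The map $\tau\mapsto\rho_b^2+\frac14\rho_R^2\,\mathbb E\tanh^2(\sqrt\tau Z)$ is a contraction on $[0,\infty)$, because $|(\tanh^2)''|\le2$. Let $\tau_*$ be its fixed point, and set

$$
\kappa=\mathbb E\operatorname{sech}^4(\sqrt{\tau_*}Z),\quad\rho=\tfrac12\rho_R\sqrt\kappa,\quad a=1-\gamma,\quad s=\gamma\rho,\quad\beta=a+\gamma\rho_R<1.
$$

Without bias, $\kappa=1$. Put $\theta^*=W\xi^*+\rho_bb_*$, so that $\xi^*=\tanh\theta^*$, and let $\Delta=\operatorname{diag}(\operatorname{sech}^2\theta^*)$.

We use Yang's master theorem [12, Thm. 5.4] in the following form. Let $W'$ have independent $\mathcal N(0,\varsigma^2/N)$ entries. Generate finitely many vectors from independent standard Gaussian vectors by linear combinations and by products $W'f$, where $f$ is a polynomially bounded coordinatewise function of earlier vectors. Then coordinate averages of polynomially bounded functions of these vectors converge almost surely to their expectations under a centered Gaussian law. Under that law, $W'f$ and $W'\tilde f$ have covariance $\varsigma^2\mathbb E[f\tilde f]$ and are uncorrelated with the initial vectors.

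**Lemma 1.** *As $N\to\infty$, any fixed finite family of the vectors $g_{c,l}=\rho^{-l}(\Delta W)^l\Delta b_c/\sqrt{\kappa N}$ has a Gram matrix converging in probability to the identity.*

*Proof.* Let $W'=\rho_R\bar W/(2\sqrt N)$. Since $\|\bar W\|/\sqrt N\to2$ [13], we have $\|W-W'\|=o_P(1)$. Define $\theta^0=\rho_bb_*$ and $\theta^{t+1}=W'\tanh\theta^t+\rho_bb_*$. By contraction,
$$\|\theta^t-\theta^*\|/\sqrt N\le\rho_R^t+o_P(1).$$

Fix $t$, and set $\Delta_t=\operatorname{diag}(\operatorname{sech}^2\theta^t)$, $\pi_{c,0}=b_c$ and $\pi_{c,l+1}=W'\Delta_t\pi_{c,l}$. Denote the limiting Gaussian variables by $\Theta^j$ and $\Pi_{c,l}$.

Each $\Pi_{c,l}$ is uncorrelated with $\Theta^0,\dots,\Theta^t$. This is clear for $l=0$, and the covariance with $\Theta^0$ always vanishes. If it holds for $l$, then by independence
$$\mathbb E[\Pi_{c,l+1}\Theta^{j+1}]=\tfrac14\rho_R^2\,\mathbb E[\operatorname{sech}^2(\Theta^t)\,\Pi_{c,l}\tanh\Theta^j]=0.$$
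With $\kappa_t=\mathbb E\operatorname{sech}^4\Theta^t$, it follows that
$$\mathbb E[\Pi_{c,l+1}\Pi_{c',l'+1}]=\tfrac14\rho_R^2\kappa_t\,\mathbb E[\Pi_{c,l}\Pi_{c',l'}],\qquad\mathbb E[\Pi_{c,l+1}\Pi_{c',0}]=0.$$
Thus the vectors $\Delta_t\pi_{c,l}/\sqrt N$ are asymptotically orthogonal, with squared norms $\kappa_t(\rho_R^2\kappa_t/4)^l$.

For fixed $l$, telescoping shows that $(\Delta W)^l\Delta-(\Delta_tW')^l\Delta_t$ has Frobenius norm at most $\sqrt N(C\rho_R^t+o_P(1))$. This matrix is independent of $b_c$, so its product with $b_c$ has conditional mean square norm equal to that Frobenius norm squared. Letting $t\to\infty$, so that $\kappa_t\to\kappa$, finishes the proof. ∎

Rescale the readout as $\tilde w=\epsilon\sqrt Nw$ and the state as $z[k]=(\xi[k]-\xi^*)/(\epsilon\sqrt N)$. Then $\sigma=\tilde w^Tz$, and the penalty in (3) is $\lambda\|\tilde w\|^2$. Define

$$
h_{c,j}=\frac{\gamma}{\sqrt N}(aI+\gamma\Delta W)^j\Delta b_c,\qquad\zeta[k]=\sum_{c,j}h_{c,j}\upsilon_c[k-j],
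$$

so that $[F_c]_j=\tilde w^Th_{c,j}$. With probability tending to one, $\|b_c\|\le2\sqrt N$ for all $c$, and hence

$$
\|h_{c,j}\|\le2\beta^j\quad\text{for all }c,j. \tag{6}
$$

**Lemma 2.** *$\mathbb E\|z[k]-\zeta[k]\|^2\le C\epsilon^2$, uniformly in $N$, $k$ and the record.*

*Proof.* Let $\tilde\xi=\epsilon\sqrt N(z-\zeta)$ and $\eta[k]=\epsilon\sqrt NW\zeta[k-1]+\epsilon\sum_cb_c\upsilon_c[k]$. Then
$$\tilde\xi[k]=a\tilde\xi[k-1]+\gamma\big(\tanh(\theta^*+\eta[k]+W\tilde\xi[k-1])-\tanh\theta^*-\Delta\eta[k]\big).$$
Since $|\tanh'|\le1$ and $|\tanh''|\le1$,
$$\|\tilde\xi[k]\|\le\beta\|\tilde\xi[k-1]\|+\Big(\sum_i\eta_i[k]^4\Big)^{1/2}.$$
Given $W$, $b_*$ and the record, $\eta[k]=\epsilon\sum_cM_cb_c$ with fixed matrices of norm at most $C$. Each $\eta_i[k]$ is therefore a centered Gaussian of variance at most $C\epsilon^2$. Iterating and applying Minkowski's inequality gives $\mathbb E\|\tilde\xi[k]\|^2\le CN\epsilon^4$. ∎

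Introduce the functions

$$
\psi=\frac{sq}{1-aq},\qquad\phi_l=\frac{\psi^l}{1-aq},\qquad\varphi=a+s\psi=a+\frac{s^2q}{1-aq}.
$$

Then $[\phi_l]_j=\binom jla^{j-l}s^l$, and $|\varphi|\le1-\gamma+\gamma\rho^2<1$ on $\overline{\mathbb D}$. The binomial theorem gives

$$
h_{c,j}=\gamma\sqrt\kappa\sum_{l\le j}[\phi_l]_j\,g_{c,l}. \tag{7}
$$

By Lemma 1,

$$
h_{c,j}^Th_{c',j'}=\gamma^2\kappa\,\mathbf 1_{c=c'}\Gamma_{jj'}+o_P(1),\qquad\Gamma_{jj'}=\sum_l[\phi_l]_j[\phi_l]_{j'}\le(a+s)^{j+j'}. \tag{8}
$$

Let $\Gamma$ act on the coefficients of a series $\nu(p)=\sum_j\alpha_jp^j$ with bounded real $\alpha_j$. Since $\sum_j\alpha_j[\phi_l]_j=s^l\nu^{(l)}(a)/l!$, Taylor's formula at $a$ yields

$$
(\Gamma\nu)(q)=\frac{\nu(\varphi(q))}{1-aq},\qquad\sum_j\alpha_j[\Gamma\nu]_j=\sum_l\Big(\frac{s^l\nu^{(l)}(a)}{l!}\Big)^2. \tag{9}
$$

The last sum is positive unless $\nu=0$.

### B. A Division Lemma

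Define

$$
D=\sum_{i=0}^mq^{i\delta}\varphi^{(m-i)\delta}=\prod_{\omega\in\Omega}(\varphi-\omega q),\qquad\Omega=\{\omega:\ \omega^{(m+1)\delta}=1,\ \omega^\delta\ne1\}.
$$

By Rouché's theorem, each factor has exactly one zero $q_\omega$ in $\overline{\mathbb D}$, and this zero is simple and interior. It is nonzero because $\varphi(0)=a>0$. The $m\delta$ points $q_\omega$ are distinct because $\omega=\varphi(q_\omega)/q_\omega$, and they are symmetric under conjugation.

For real $\alpha_0,\dots,\alpha_{m\delta-1}$, put

$$
Q_i=\frac1{1-aq}\sum_{j=i\delta}^{m\delta-1}\alpha_j\varphi^{j-i\delta}\quad(Q_m=0),\qquad R=\sum_{i=0}^{m-1}q^{i\delta}Q_i.
$$

**Lemma 3.** *Every $G\in\mathcal A$ has a unique representation $G=DF+R$ with $F\in\mathcal A$. The coefficients of $R$ are determined by the equations $R(q_\omega)=G(q_\omega)$. The operator*

$$
\mathcal TG:=\varphi^{m\delta}\,\frac{G-R}{D}+Q_0 \tag{10}
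$$

*is linear and bounded on $\mathcal A$, and $G-\mathcal TG$ is divisible by $q^\delta$. Moreover, if $(\alpha_j)_{j\ge0}$ is bounded and $\nu_i(p)=\sum_j\alpha_{j+i\delta}p^j$, then*

$$
\Gamma\nu_0=\mathcal T\Big(\sum_{i=0}^mq^{i\delta}\,\Gamma\nu_i\Big). \tag{11}
$$

*Proof.* For a bounded sequence $\alpha$, (9) gives

$$
\Gamma\nu_i=Q_i+\varphi^{(m-i)\delta}\Gamma\nu_m,\qquad\sum_{i=0}^mq^{i\delta}\Gamma\nu_i=D\,\Gamma\nu_m+R. \tag{12}
$$

So (11) will follow from uniqueness of the representation.

We show that the square system $R(q_\omega)=G(q_\omega)$ is nonsingular. Suppose that $R$ vanishes at all $q_\omega$. Since $\varphi$ is a Möbius map, we can define a rational function of $p=\varphi(q)$ by

$$
\nu_m(p):=-(1-aq)\frac{R(q)}{D(q)}=-\frac{\sum_{i<m}q^{i\delta}\sum_{j=i\delta}^{m\delta-1}\alpha_jp^{j-i\delta}}{\sum_{i\le m}q^{i\delta}p^{(m-i)\delta}}.
$$

This function has no pole with $|p|\le1$. Indeed, if $q$ is finite and the denominator vanishes, then $|q|=|p|\le1$. Thus $q$ is one of the simple zeros $q_\omega$, which the numerator cancels. If $q\to\infty$ with $p$ bounded, the quotient tends to zero, because the denominator is monic in $q$ and has higher degree.

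Hence $\nu_m$ has bounded Taylor coefficients. Use them as $\alpha_{m\delta},\alpha_{m\delta+1},\dots$. Then $\Gamma\nu_m=-R/D$, and (12) gives $\sum_iq^{i\delta}\Gamma\nu_i=0$. Pairing the coefficients with $\alpha$ gives
$$\sum_{i=0}^m\sum_j\alpha_{j+i\delta}[\Gamma\nu_i]_j=0.$$
By (9), $\nu_0=0$, so $\alpha=0$. The system therefore has a unique solution, which is real by conjugate symmetry and depends boundedly on $G$.

On summable series vanishing at $q_\omega$, division by $q-q_\omega$ has norm at most $(1-|q_\omega|)^{-1}$. The rational function $D/\prod_\omega(q-q_\omega)$ has no zeros or poles in $\overline{\mathbb D}$. So $F=(G-R)/D\in\mathcal A$ depends boundedly on $G$. Finally,
$$G-\mathcal TG=\sum_{i=1}^mq^{i\delta}\big(\varphi^{(m-i)\delta}F+Q_i\big).\qquad∎$$

## IV. CONTROL ANALYSIS AND DESIGN

We first identify the implemented law, then show that it can destabilize, and finally correct it.

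### A. The Implemented Law

**Theorem 1.** *Assume A1.*

*(i) For every fixed $\lambda>0$, $\|F_0-\mathcal T\hat G\|_1\to0$ in probability as $N\to\infty$ and $\epsilon\to0$, uniformly in $T$ and in the record.*

*(ii) Assume also A2, and let $\eta>0$. In the well-trained limit, the training error is within $\eta$ of $J_*$, and*
$$\|\hat G-G\|_1+\|\hat H_1-H_1\|_1+\|\hat H_2-H_2\|_1+\|F_0-\mathcal TG\|_1<\eta.$$

*Proof.* (i) Let $\tilde u[k]=u_2[k-\delta]-\sigma[k]$. Comparison with $\tilde w=0$ in (3) gives

$$
\frac1T\sum_k\tilde u[k]^2+\lambda\|\tilde w\|^2\le C. \tag{13}
$$

The normal equation is $\lambda\tilde w=T^{-1}\sum_k\tilde u[k]z[k]$. By Lemma 2 and the Cauchy–Schwarz inequality, up to a vector of norm $o_P(1)$,

$$
\tilde w=\sum_{c,j}\alpha_{c,j}h_{c,j},\qquad\alpha_{c,j}=\frac1{\lambda T}\sum_k\tilde u[k]\,\upsilon_c[k-j],\qquad|\alpha_{c,j}|\le C/\lambda.
$$

Let $\nu_c=\sum_j\alpha_{c,j}p^j$. Since $[F_c]_j=\tilde w^Th_{c,j}$, (6) gives

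$$
\|F_c-\gamma^2\kappa\,\Gamma\nu_c\|_1\le\frac C\lambda\sum_{c',j,j'}\big|h_{c,j}^Th_{c',j'}-\gamma^2\kappa\mathbf 1_{c=c'}\Gamma_{jj'}\big|+o_P(1).
$$

The sum does not involve the record, and it is $o_P(1)$ by (6) and (8). The output channels are shifts of one signal, so $\alpha_{i,j}=\alpha_{0,j+i\delta}$. Identity (11) and the boundedness of $\mathcal T$ prove (i).

(ii) Let $J$ be the mean square error of a triple of filters. By orthogonality and A2, $J-J_*$ lies between positive multiples of the squared $\ell^2$ distance to $(G,H_1,H_2)$.

Uniformly over $\tilde w$ in a ball of fixed radius, the training error equals $J$ of the associated triple (4) plus $o_P(1)$. To see this, replace $z$ by $\zeta$ using Lemma 2, discard large lags using (6), and apply the ergodic theorem to the finitely many remaining covariances.

We now construct a competitor for the minimizer. The map $\psi$ sends $\overline{\mathbb D}$ onto a closed disc with real center. The function $((1-aq)G)\circ\psi^{-1}$ is holomorphic near that disc. Write its Taylor polynomial of degree $L$ about the center as $\sum_{l\le L}f_lp^l$. Cauchy's estimates give $\vartheta\in(0,1)$ and $M>1$ such that

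$$
\Big\|G-\sum_{l\le L}f_l\phi_l\Big\|_2\le C\vartheta^L,\qquad\sum_lf_l^2\le CM^{2L}.
$$

By Lemma 1, (6) and (7), the readout $(\gamma\sqrt\kappa)^{-1}\sum_lf_lg_{0,l}$ realizes $\sum_lf_l\phi_l$ on channel $0$ and zero on the others, up to $o_P(1)$ in $\mathcal A$. Add the corresponding readouts for $H_1$ and $H_2$ on the channels $u_1[k-\delta]$ and $u_2[k-2\delta]$.

Choose $L=\lfloor\log(1/\lambda)/(4\log M)\rfloor$. Optimality in (3) gives, for some $\varrho>0$ and all $\lambda<1$,

$$
J(\hat G,\hat H_1,\hat H_2)-J_*\le C(\vartheta^{2L}+\lambda M^{2L})+o_P(1)\le C\lambda^{2\varrho}+o_P(1).
$$

This proves the claim on the training error, and gives $\|\hat G-G\|_2\le C\lambda^\varrho+o_P(1)$.

By (6) and (13), $|[\hat G]_j|\le C\lambda^{-1/2}\beta^j$ with probability tending to one. The coefficients of $G$ also decay geometrically. Splitting the sum at a sufficiently large multiple of $\log(2/\lambda)$ gives

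$$
\|\hat G-G\|_1\le C\lambda^\varrho\sqrt{\log(2/\lambda)}+C\lambda^{1/2}+o_P(1).
$$

The same bound holds for $\hat H_1$ and $\hat H_2$. Part (i) then gives the claim on $F_0$. ∎

**Remark 1.** The implemented law is almost never the intended one. If $\mathcal TG=[G]_{<\delta}$, then (10) gives $\varphi^{m\delta}G=D([G]_{<\delta}-Q_0)+\varphi^{m\delta}R$. This confines $G$ to a fixed finite-dimensional subspace of $\mathcal A$.

**Remark 2.** In the boundary case $\gamma=1$, the matrix $\Gamma$ is diagonal. Theorem 1 holds with the same proof and with
$$[\mathcal TG]_j=[G]_j\Big/\sum_{i=0}^{\min(m,\lfloor j/\delta\rfloor)}\rho^{-2i\delta}.$$
For $m=1$, the intended gain on the measured output is thus multiplied by $1/(1+\rho^{2\delta})$, while the gains on past inputs are unchanged. The reservoir radius acts as a hidden controller gain.

### B. Loss of Stability

Under A3, let $\mathsf S$ be the upper triangular $\delta\times\delta$ Toeplitz matrix with first row $([S]_0,\dots,[S]_{\delta-1})$. Let $\Lambda$ be the polynomial of degree less than $\delta$ with coefficient vector

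$$
(\mathsf S\mathsf S^T+\mu I)^{-1}(1,0,\dots,0)^T. \tag{14}
$$

Since $\mathsf S^{-1}$ fixes $(1,0,\dots,0)^T$, we have $\Lambda\to[1/S]_{<\delta}$ as $\mu\to0$.

**Lemma 4.** *A3 implies A2, with*
$$G=\Lambda S/P,\quad H_1=0,\quad q^\delta H_2=-[\Lambda S]_{\ge\delta},\quad J_*=(1-\Lambda(0))\operatorname{var}u_2.$$
*Define*

$$
\chi=1-[\Lambda S]_{<\delta}+P\,\mathcal TG. \tag{15}
$$

*In the well-trained limit, the equilibrium under direct operation is exponentially unstable if $\chi$ has a zero in $\mathbb D$. It is locally exponentially stable if $\chi$ has no zero in $\overline{\mathbb D}$.*

*Proof.* The record is obtained from independent i.i.d. sequences by a stable triangular filter whose diagonal does not vanish on the unit circle. This gives ergodicity and the spectral bounds.

Put $t=k-\delta$ and $v=S(u_2+d)=Su_2+e$, so that $q^\delta v=(S/P)y$. The history of $y$ up to $k$ spans the same closed space as the history of $v$ up to $t$. This space contains the noiseless $u_1$ up to $t$, so the $u_1$ channels add only independent noise.

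The remaining observations are equivalent to the histories of $u_2$ and $e$ up to $t-\delta$, together with $\mathsf S\mathbf u+\mathbf e$. Here $\mathbf u$ and $\mathbf e$ list the samples at times $t,\dots,t-\delta+1$. Only this last vector is correlated with the target $u_2[t]$, and it is orthogonal to the other observations. The regression coefficients are (14). The estimate is thus $(\Lambda v-[\Lambda S]_{\ge\delta}u_2)[t]$, which gives the stated filters and $J_*$.

Now cut the linearized loop at $u_2$. Its state matrix $A_o$ is block triangular. The diagonal blocks are $A_K$, nilpotent delay lines and $aI+\gamma\Delta W$, so $A_o$ is Schur. Let $L_1=qK(I-qA_K)^{-1}B$. By (5) and the determinant formula for a rank-one update, the closed-loop Jacobian $A_{cl}$ satisfies

$$
\det(I-qA_{cl})=\det(I-qA_o)\,\hat\chi,\qquad\hat\chi=1-(\hat G-F_0)P-\hat H_1L_1-q^\delta\hat H_2. \tag{16}
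$$

By Theorem 1, $\hat\chi$ is arbitrarily close to $\chi$, uniformly on $\overline{\mathbb D}$, in the well-trained limit. Also $\chi(0)=1$ by Lemma 3. The claims follow from Rouché's theorem and Lyapunov's indirect method. ∎

The next result shows that no fixed tuning is safe for all disturbance spectra.

**Theorem 2.** *Assume A1 and A3, and fix $\gamma,\rho_R,\rho_b,m,\delta$ and the plant. Let $S_1$ be any nonconstant real polynomial with $S_1(0)=1$ and no zero in $\overline{\mathbb D}$. There is $n_0$ such that the following holds for every $n\ge n_0$ and every $\mu\in(0,1]$. If $S=S_1^n$, then the equilibrium under direct operation is exponentially unstable in the well-trained limit. For each such $n$, the relative training error $J_*/\operatorname{var}u_2$ tends to zero as $\mu\to0$.*

*Proof.* The last claim follows from $\Lambda(0)\to1$.

Suppose that, along a sequence $n\to\infty$ with ratios $\mu_n\in(0,1]$, the functions $\chi_n$ in (15) have no zero in $\mathbb D$. By Lemma 4, it suffices to derive a contradiction.

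The entries of $\mathsf S$ and $\mathsf S^{-1}$ are Taylor coefficients of $S_1^{\pm n}$ of order less than $\delta$, so they are polynomials in $n$. By (14),
$$(\|\mathsf S\|^2+1)^{-1}\le\|\Lambda_n\|_2\le\|\mathsf S^{-1}\|^2.$$
Hence $\|\Lambda_n\|_2^{1/n}\to1$. Passing to a subsequence, $\Lambda_n/\|\Lambda_n\|_2\to\Lambda_\infty$, a nonzero polynomial of degree less than $\delta$.

Substituting (10) into (15) gives

$$
D\chi_n=\varphi^{m\delta}\Lambda_nS_1^n+V_n, \tag{17}
$$

where $V_n=D(1-[\Lambda_nS_1^n]_{<\delta})+P(DQ_0-\varphi^{m\delta}R)$. All the $V_n$ lie in one finite-dimensional space $\mathcal V$ of functions holomorphic near $\overline{\mathbb D}$. Since $Q_0$ and $R$ depend linearly on the values $G(q_\omega)$,

$$
\sup_{\mathbb D}|V_n|\le n^{O(1)}M_1^n,\qquad M_1:=\max\{1,\max_\omega|S_1(q_\omega)|\}.
$$

The functions $\ell_n=n^{-1}\log|\chi_n|$ are harmonic in $\mathbb D$ and vanish at $0$. They are uniformly bounded above, because $\mathcal T$ is bounded. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $\ell$.

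Since $S_1$ is nonconstant and $S_1(0)=1$, the maximum principle shows that $|S_1|>M_1$ on a nonempty open subset of $\mathbb D$. There, away from the finitely many zeros of $D\varphi\Lambda_\infty$, the first term of (17) dominates, and so $\ell=\log|S_1|$. Both functions are harmonic, so this equality holds throughout $\mathbb D$.

There are $m\delta\ge\delta$ distinct points $q_\omega$, so $\Lambda_\infty(q_\omega)\ne0$ for some $\omega$. By the open mapping theorem, there is a closed disc $\mathcal B\subset\mathbb D$ of positive radius with
$$M_2:=\max_{\mathcal B}|S_1|<|S_1(q_\omega)|.$$
Uniform convergence of $\ell_n$ on $\mathcal B$ and (17) give $\max_{\mathcal B}|V_n|\le(M_2+o(1))^n$. The maximum over $\mathcal B$ is a norm on $\mathcal V$, and therefore
$$|V_n(q_\omega)|\le(M_2+o(1))^n.$$

On the other hand, $D(q_\omega)=0$ and $\varphi(q_\omega)=\omega q_\omega\ne0$. Evaluating (17) at $q_\omega$ gives $|V_n(q_\omega)|^{1/n}\to|S_1(q_\omega)|$. This is a contradiction. ∎

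**Remark 3.** The invariant-set guarantee of [1] is unaffected, since it holds for every admissible $u_2$. What fails is stability of the complete loop with $d=0$, and hence ISS with respect to $d$ alone. The amplitude bound on $d$ does not help, because Theorem 2 allows arbitrarily small $\mu$.

### C. Branched Operation

The distortion arises because old references remain in the reservoir. The following procedure, called *branched operation*, keeps them out. At each time $k$:

1. Update the stored reservoir state with the measured vector $\upsilon[k]$, exactly as in training.
2. Copy the state. Advance the copy with $\upsilon[k+1],\dots,\upsilon[k+\delta]$, replacing $y[k+j]$ by $r[k+j]$ in channel $0$.
3. Read $\bar u_2[k]$ from the copy, and discard the copy.

By (1), all other entries used in step 2 are known at time $k$. The cost is $\delta$ additional reservoir updates per sample.

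**Theorem 3.** *(i) For every network (2) with $\|W\|<1$, the linearization of branched operation is the intended law.*

*(ii) Assume A1, A3 and $P=P(0)+O(q^\delta)$. The last condition holds whenever $\delta=1$ or $P$ is constant. For every $S$ and $\eta>0$ there is $\mu_0>0$ such that the following holds in the well-trained limit for each $\mu<\mu_0$. The equilibrium under branched operation is locally exponentially stable, and the linearized response of $y$ to $d$ has variance at most*

$$
(1+\eta)\,P(0)^2\,\big\|[1/S]_{<\delta}\big\|_2^2\operatorname{var}e. \tag{18}
$$

*Without the factor $1+\eta$, (18) is a lower bound for every causal feedback from $y$.*

*Proof.* (i) The input history of the copy has exactly the form (1), generated by the output sequence $\dots,y[k-1],y[k],r[k+1],\dots,r[k+\delta]$. So (4) applies to it. With $r=0$, only the first $\delta$ coefficients of $\hat G$ are removed.

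(ii) By (i), identity (16) holds with $[\hat G]_{<\delta}$ in place of $F_0$. The proof of Lemma 4 and the condition on $P$ give the limiting characteristic function

$$
\chi_b=1-[\Lambda S]_{<\delta}+P\,[\Lambda S/P]_{<\delta}=1+\Big(\frac P{P(0)}-1\Big)[\Lambda S]_{<\delta}.
$$

As $\mu\to0$, we have $[\Lambda S]_{<\delta}\to1$. Thus $\chi_b\to P/P(0)$, which has no zero in $\overline{\mathbb D}$. This proves stability.

The loop equations give $\hat\chi\,(u_2+d)=(1-q^\delta\hat H_2)\,d$. Hence the transfer function from $e$ to $y$ is, in the well-trained limit, arbitrarily close to

$$
q^\delta P\,\frac{1+[\Lambda S]_{\ge\delta}}{\chi_bS}. \tag{19}
$$

As $\mu\to0$, this converges uniformly on $\overline{\mathbb D}$ to $q^\delta P(0)[1/S]_{<\delta}$, which proves (18).

The lower bound is the classical one [14]. Under causal feedback from $y$, the inputs up to time $k$ depend on $e$ only up to time $k-\delta$. They cannot affect the component $([P/S]_{<\delta}\,e)[k]$ of $y[k+\delta]$, and $[P/S]_{<\delta}=P(0)[1/S]_{<\delta}$. ∎

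Theorems 2 and 3 can apply to the same trained weights. The network then destabilizes the loop under direct operation and is nearly optimal under branched operation.

## V. ILLUSTRATIVE EXAMPLE

Consider $x_+=u_2+d$ and $y=x$, for which $K=0$ is already deadbeat. Take $m=\delta=1$ and $\rho_b=0$, with the values $\gamma=0.6$ and $\rho_R=0.5$ used in [1]. Then $a=0.4$, $s=0.15$ and $\Lambda=1/(1+\mu)$. The numbers below are evaluations of the limiting formulas; no network was simulated.

Equations (10) and (15) become

$$
\mathcal TS=\frac{(0.4-0.1375q)\,S(q)+(1-0.4q_0)\,S(q_0)\,q}{0.4+0.8625q-0.4q^2},\qquad\chi=\frac{\mu+\mathcal TS}{1+\mu},
$$

where $q_0\approx-0.3924$ is the zero of the denominator in $\mathbb D$.

First let the disturbance be white, so that $S=1$ and doing nothing is optimal. Then $\mathcal TS=1/(1+q_0q)$. As $\mu\to0$, direct operation gives $y=q(1+q_0q)e$. The network introduces feedback that is absent from the inverse it has learned, and it raises the output variance by about 15%.

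Next take the low-pass disturbance $S=(1-0.9q)^3$. Then $\mathcal TS(0)=1$ and $\mathcal TS(-1)\approx-0.951$. For every $\mu\le0.95$, the function $\chi$ has a zero in $(-1,0)$, so direct operation is unstable. As $\mu\to0$, the relative training error $\mu/(1+\mu)$ vanishes, while a closed-loop eigenvalue approaches approximately $-1.94$.

Under branched operation, $\chi_b\equiv1$ for every $S$ and $\mu$. By (19),

$$
\frac{\operatorname{var}y}{\operatorname{var}e}=1+\Big(\frac\mu{1+\mu}\Big)^2\big(\|1/S\|_2^2-1\big).
$$

This never exceeds the value $\|1/S\|_2^2$ obtained without the ESN, and it tends to the optimum $1$ as $\mu\to0$.

## VI. CONCLUDING REMARKS

For wide reservoirs with small input scaling, the linearized controller obtained from an ESN inverse model is determined by the learned inverse together with the operator $\mathcal T$. Under A3, this operator can turn an arbitrarily accurate inverse into a destabilizing controller. Branched operation removes the distortion at any width and needs no retraining.

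The results give a mechanism consistent with the observation in [3] that better inversion need not mean better control. They do not cover the strongly nonlinear continuous-time experiments of that paper, or the Van der Pol example of [1], whose integrator violates A3. The form of the split remains open at input scaling of order one, at fixed width as $\lambda\to0$, and, in the well-trained limit, when a noiseless $u_1$ supplies a further redundant copy of the output.

## REFERENCES

[1] A. Banderchuk, D. Coutinho and E. Camponogara, "Combining robust control and machine learning for uncertain nonlinear systems subject to persistent disturbances," *IEEE Conf. Decision and Control*, 2023. arXiv:2303.11890.

[2] T. Waegeman, F. wyffels and B. Schrauwen, "Feedback control by online learning an inverse model," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, 2012.

[3] D. Canaday, A. Pomerance and D. J. Gauthier, "Model-free control of dynamical systems with deep reservoir computing," *J. Phys. Complexity*, vol. 2, 2021. arXiv:2010.02285.

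[4] Z.-M. Zhai, M. Moradi, L.-W. Kong, B. Glaz, M. Haile and Y.-C. Lai, "Model-free tracking control of complex dynamical trajectories with machine learning," *Nature Commun.*, vol. 14, 2023. arXiv:2309.11470.

[5] M. Hermans and B. Schrauwen, "Recurrent kernel machines: Computing with infinite echo state networks," *Neural Comput.*, vol. 24, 2012.

[6] R. Couillet, G. Wainrib, H. Sevi and H. Tiomoko Ali, "The asymptotic performance of linear echo state neural networks," *J. Mach. Learn. Res.*, vol. 17, 2016.

[7] M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan and A. K. Fletcher, "Implicit bias of linear RNNs," *ICML*, 2021. arXiv:2101.07833.

[8] S. Malacarne, A. Ceni and C. Gallicchio, "Free-probability kernels for zero-rollout hyperparameter selection in reservoir computing," arXiv:2608.20998, 2026.

[9] C. C. Cowen and E. Ko, "Hermitian weighted composition operators on $H^2$," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

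[10] P. de Haan, D. Jayaraman and S. Levine, "Causal confusion in imitation learning," *NeurIPS*, 2019.

[11] Y. Pan and J. Wang, "Model predictive control of unknown nonlinear dynamical systems based on recurrent neural networks," *IEEE Trans. Ind. Electron.*, vol. 59, 2012.

[12] G. Yang, "Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes," *NeurIPS*, 2019. arXiv:1910.12478.

[13] S. Geman, "A limit theorem for the norm of random matrices," *Ann. Probab.*, vol. 8, 1980.

[14] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.
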